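# The Number of Constraints in a Reward-Independent Reduced Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate linear program (ALP) of a Markov decision process has few variables and very many constraints. The generalized reduced linear program (GRLP) of Lakshminarayanan and Bhatnagar replaces these constraints by a small number of nonnegative combinations. We ask how many combinations are needed if they may depend on the features and the dynamics, but must be fixed before the rewards are known.

For $k$ features, a fixed number $d\ge2$ of actions and a fixed discount factor $\alpha$, the worst-case answer is, up to logarithmic factors,
$$k^{\max\{1,\ \log d/\log(1/\alpha)\}}.$$
The upper bound is attained by sampling states with uniformly random actions, after mixing an optimal design into the objective. It gives the error bound of the full ALP, within a constant factor, for all rewards simultaneously. The lower bound holds for arbitrary nonnegative combinations and arbitrary state weights. We also determine the answer for each individual deterministic kernel, up to logarithmic factors, in terms of the growth of its reachable sets.

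## 1 Introduction

The optimal value function $J^*$ of a Markov decision process (MDP) solves a linear program with one variable per state and one constraint per state-action pair. The ALP restricts the solution to the span of $k$ features. Its error is controlled by the best approximation to $J^*$ in that span [2], but it retains every constraint.

A reduced linear program (RLP) keeps only a sample of the constraints. The classical analysis requires a sampling distribution built from the optimal policy [3]. Lakshminarayanan and Bhatnagar [1] introduced the GRLP, whose constraints are nonnegative combinations given by the columns of a matrix $W$. They view $W$ as a feature matrix for the Lagrange multipliers. They argue that it can be chosen from the model without the optimal policy, and suggest multi-step connectivity as a guide.

The complete model determines the optimal policy, however, and given that model, $k$ constraints reproduce the value of the ALP. To make the proposal a precise question, we withhold the rewards. Any policy may then turn out to be optimal, and one matrix $W$ must serve them all. Our contributions are as follows.

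1. We give a sampling condition, not involving the rewards, under which the error bound of [1] holds with its constraint-approximation term deleted.
2. We show that $\tilde O(k^p)$ constraints always suffice, where $p=\max\{1,\log d/\log(1/\alpha)\}$.
3. We prove that no GRLP achieves a smaller exponent. A nearly linear number of constraints therefore suffices for all MDPs exactly when $\alpha d\le1$.
4. For every deterministic kernel, we identify the number of constraints needed for the worst features, up to logarithmic factors.

Sections 2 and 3 give the background. Section 4 states and discusses the results, and Section 5 applies them to queues. Full proofs are in the appendix.

## 2 Markov Decision Processes (MDPs)

**The model.** The state set $S$ has $n$ elements, the action set is $A=\{1,\dots,d\}$ with $d\ge2$, and $\alpha\in(0,1)$. Action $a$ has transition matrix $P_a$ and reward vector $g_a\in\mathbb R^S$. The kernel $P$ is *deterministic* if all its entries are $0$ or $1$. A policy is a map $u:S\to A$, with transition matrix $P_u$.

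**Operators.** With maxima taken componentwise, put
$$TJ=\max_a\,(g_a+\alpha P_aJ),\qquad Mf=\max_aP_af.$$
The function $J^*$ is the unique fixed point of $T$. The operator $T$ is monotone and satisfies $T(J+t\mathbf 1)=TJ+\alpha t\mathbf 1$ and $TJ-TJ'\le\alpha M(J-J')$.

**Notation.** For a distribution $c$ on $S$, let $\|f\|_{q,c}=(\sum_sc(s)|f(s)|^q)^{1/q}$. The ball $B(s,t)$ is the set of states reachable from $s$ with positive probability in at most $t$ steps. Unless called absolute, constants may depend on $\alpha$ and $d$, and on nothing else.

## 3 Approximate Linear Programming

Let $\Phi$ be a feature matrix with at most $k$ columns, whose span $V$ contains $\mathbf 1$. Given a distribution $c$ of state weights, the ALP is
$$\min\{c^\top J:\ J\in V,\ J\ge TJ\}.$$
Put $\varepsilon=\min_{J\in V}\|J^*-J\|_\infty$. De Farias and Van Roy [2] proved that an ALP solution is within $2\varepsilon/(1-\alpha)$ of $J^*$ in $\|\cdot\|_{1,c}$.

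### 3.1 Related Work

**Constraint sampling and the GRLP.** Besides the optimal policy, the guarantee in [3] needs an external bound on the variables. It also has an additive error that persists when $\varepsilon=0$. For a GRLP solution $\hat J$, the bound stated in [1] is
$$\|J^*-\hat J\|_{1,c}\le\frac{6\varepsilon+2\|\Gamma\bar J-\tilde\Gamma\bar J\|_\infty}{1-\alpha}.\tag{1}$$
Here $\Gamma,\tilde\Gamma$ are two projection operators and $\bar J=\Gamma J^*$. The bound does not say how many constraints make the second term small.

**Core states.** The closest guarantees are those of Lakshminarayanan, Bhatnagar and Szepesvári [4] and Shariff and Szepesvári [5]. They obtain error $O(\varepsilon/(1-\alpha))$ when every feature vector is a nonnegative combination of those of the retained states. This selection is independent of the rewards. However, it needs all $n$ states already for the features $1,s,s^2$ [4].

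**Other works.** Martinelli et al. [6] design the objective of a sampled program to keep it bounded, and leave performance bounds open. TensorPlan [7] uses a number of simulator queries polynomial in $k$ for fixed $d$. It adapts its queries to observed rewards and is not a relaxation of the ALP. The ratio $\log d/\log(1/\alpha)$ is familiar from tree search, as an exponent of the inverse accuracy [11].

**Borrowed tools.** Optimal designs [8] were used for planning in [9]. Our sampling condition is a truncated form of coverability [10]. The covering estimate follows Bourgain, Lindenstrauss and Milman [12], and is combined with double sampling as in [14]. The lower bounds use distance to a hidden state as a feature, as in [7], and hashing with one-sided error, as in [15].

**Questions.** To our knowledge, the following have not been addressed.

- How many columns must $W$ have if it is chosen from $\Phi$ and $P$ and has to work for every reward?
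- Do nonnegative combinations reduce this number, compared with sampling?
- Which property of the dynamics governs it?

## 4 Reward-Independent Reduced Linear Programs

For $W\in\mathbb R_+^{nd\times m}$, the GRLP minimizes $c^\top J$ over $J\in V$ subject to
$$\sum_{s,a}w(s,a)\big(J(s)-g_a(s)-\alpha(P_aJ)(s)\big)\ge0\quad\text{for each column }w\text{ of }W.\tag{2}$$
As in [4], we impose no bounding set. The *RLP on* $X\subseteq S$ is the special case with the $d|X|$ constraints $J(s)\ge(TJ)(s)$, $s\in X$.

**Definition 1.** Fix $P$ and $\Phi$. The pair $(W,c)$ is *sound* if, for every reward $g$, the GRLP has an optimal solution and every optimal solution $\hat J$ satisfies
$$\|J^*-\hat J\|_{1,c}\le\frac{6\varepsilon}{1-\alpha}.\tag{3}$$
It is *exact* if $J^*$ is the unique optimal solution for every reward with $J^*\in V$.

**Definition 2.** The weights $c$ have *leverage at most* $\Lambda$ if $\|f\|_\infty^2\le\Lambda\|f\|_{2,c}^2$ for all $f\in V$.

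Taking $f=\mathbf 1$ shows that $\Lambda\ge1$. Since $\|f\|_{2,c}^2\le\|f\|_\infty\|f\|_{1,c}$, we also have
$$\|f\|_\infty\le\Lambda\|f\|_{1,c}\qquad(f\in V).\tag{4}$$
Thus a sound pair with finite leverage is exact. Our upper bounds establish soundness, and our lower bounds assume only exactness.

The Kiefer–Wolfowitz theorem [8] states that some distribution $c_0$ has leverage at most $\dim V$. Given any desired weights $\bar c$, the mixture
$$c=(\bar c+c_0)/2\tag{5}$$
has leverage at most $2k$, and $\|\cdot\|_{1,\bar c}\le2\|\cdot\|_{1,c}$. Small leverage therefore costs a factor of two in the error and places no restriction on the features.

### 4.1 Main Results

For $c$ with leverage at most $\Lambda$, define
$$K=\frac{8\Lambda}{1-\alpha},\qquad L=\min\{t\in\mathbb N:\alpha^{-t}\ge K\},\qquad\lambda_u^\top=\sum_{t=0}^{L-1}\alpha^tc^\top P_u^t.$$
The vector $\lambda_u$ is the discounted occupancy of $u$, truncated after $O(\log K)$ steps.

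**Theorem 1 (Sampling).** *Suppose that $X_0\subseteq S$, a distribution $\psi$ and a number $D\ge1$ satisfy*
$$K\lambda_u(s)\le D\psi(s)\quad\text{for all policies }u\text{ and all }s\notin X_0.\tag{6}$$
*Let $\delta\in(0,1)$. Let $X$ consist of $X_0$ and $N\ge CD\log^2(2d\Lambda D/\delta)$ independent samples from $\psi$, where $C$ is an absolute constant. With probability at least $1-\delta$, the RLP on $X$ with weights $c$ is sound.*

**Theorem 2 (The exponent).** *Let $p=\max\{1,\log d/\log(1/\alpha)\}$. The following hold for all sufficiently large $k$.*

*(i) For every $P$, $\Phi$ and $\bar c$, there is a sound RLP with weights (5) and $O(k^p\log^3k)$ constraints. It is found with probability at least $1-1/k$ by sampling each state as follows: draw $t\in\{0,\dots,L-1\}$ with probability proportional to $(\alpha d)^t$, start from $c$, and take $t$ uniformly random actions.*

*(ii) There are a deterministic $P$ and a $\Phi$ with at most $k$ columns such that every exact pair $(W,c)$ has $\Omega\big((k/\log^2k)^p\big)$ constraints.*

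Now fix the kernel. Let $m_P(k)$ be the least $m$ such that, for every $\Phi$ with at most $k$ columns and every distribution $\bar c$, some exact pair $(W,c)$ has $c\ge\bar c/2$ and at most $m$ constraints. Define the *growth function*
$$G(x)=\max\Big\{\Big|\bigcup_jB(s_j,t_j)\Big|:\ \sum_j\alpha^{-t_j}\le x\Big\},\qquad x\ge1.$$
It counts the states that can be covered with budget $x$ when a ball of integer radius $t\ge0$ costs $\alpha^{-t}$.

**Theorem 3 (Every deterministic kernel).** *There are $C$ and $k_0$, depending only on $\alpha$ and $d$, such that for every deterministic $P$ and every $k\ge k_0$,*
$$\frac{G(k)}{\log^Ck}\le m_P(k)\le G(k)\log^Ck.$$
*The upper bound is attained by a sound RLP.*

**Proof sketch.** Suppose that a candidate solution has a low objective value and lies far from $J^*$. Its error, after a shift, is a function $f\in V$ with a substantial positive part. By (4), this positive part cannot all originate more than $L$ steps away. Hence $f>\alpha Mf$ at states that some policy visits within $L$ steps, and retaining any such state excludes the candidate.

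Large violations may be rare. However, functions that produce large violations form a class of small metric entropy. These two effects cancel, so the sample size is nearly $D$, without a further factor of $k$.

For the lower bounds, we construct many functions in one small space, each satisfying $f\le\alpha Mf$ except at a single state. Each function is paired with its own reward. The rewards ensure that one column of $W$ can exclude only a few of the functions.

### 4.2 Result Discussion

**Error terms.** Bound (3) is (1) without its second term. One draw of the sample works for all rewards, including rewards chosen after seeing the sample.

**Comparison with earlier selections.**

| Work | Selection uses | Constraints | Error beyond $O(\varepsilon/(1-\alpha))$ |
|---|---|---|---|
| [3] | optimal policy, bounding set | grows with the accuracy | additive term |
| [1] | any $W$ | not determined | term depending on $J^*$ |
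| [4, 5], core states | features | up to $nd$, even for $k=3$ | none |
| Theorem 2 | features and kernel | $\tilde\Theta(k^p)$ in the worst case | none |

**Combinations versus sampling.** The upper bounds use only original constraints, while the lower bounds allow any nonnegative $W$. For the worst features, combinations therefore save at most logarithmic factors. Theorem 3 shows this separately for every deterministic kernel.

**Scope.** The theorems count constraints. Computing $c_0$ for unstructured features may require examining all states. For an individual stochastic kernel we prove only upper bounds.

## 5 Application to Controlled Queues

The large queue in [1] has $\alpha=0.98$ and $d=4$, so $p\approx69$. Its dynamics are much more favourable than this worst case. For any kernel,
$$\lambda_u(s)\le\nu(s):=\sum_{t<L}\alpha^t\,c\{s':s\in B(s',t)\}.\tag{7}$$
Consider $r$ queues whose lengths change by at most one per step. Then $|B(s',t)|\le(2t+1)^r$. With weights (5), Theorem 1 applies with $X_0=\emptyset$, $\psi$ proportional to $\nu$, and
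$$D=\frac{16k}{1-\alpha}\sum_{t\ge0}\alpha^t(2t+1)^r.$$
For one queue, $D\le32k/(1-\alpha)^3$. For any fixed number of queues, $O(k\log^2k)$ constraints suffice, whatever the features, rewards and buffer sizes. This justifies choosing $W$ by multi-step connectivity, as suggested in [1].

## 6 Conclusion

Constraints can be chosen before the rewards at only a constant-factor cost in the ALP error bound. The number needed is $\tilde\Theta(k^p)$ in the worst case and $\tilde\Theta(G(k))$ for a given deterministic kernel. A corresponding characterization for each stochastic kernel remains open.

## Appendix A: Proofs

### A.1 Sampling

All constants in this subsection are absolute. Put
$$F=\{f\in V:\|f\|_{1,c}\le1\},\qquad\rho_f=(f-\alpha Mf)^+.$$
By (4), $0\le\rho_f\le2\Lambda$ for $f\in F$.

We use the **dual Sudakov inequality** [13]. Let $\|\cdot\|_*$ be a norm on a finite-dimensional Euclidean space, and let $\gamma$ be a standard Gaussian vector. Then the Euclidean ball of radius $R$ can be covered by at most $\exp\big(C_0R^2(\mathbb E\|\gamma\|_*)^2/r^2\big)$ balls of $\|\cdot\|_*$-radius $r$.

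**Lemma 4.** *Let $\ell_1,\dots,\ell_{N'}$ be linear functionals on $V$ with $|\ell_i(f)|\le2\|f\|_\infty$, and let $q=1+\log(4e\Lambda(N'+1))$. For every $\tau>0$, the set $F$ has a partition into at most $\exp(C_1q\Lambda/\tau)$ parts, on each of which every $\ell_i$ varies by at most $\tau$.*

**Proof.** Give $V$ the Euclidean norm $\|\cdot\|_{2,c}$, and put
$$\|f\|_*=\Big(\|f\|_{q,c}^q+\sum_i|\ell_i(f)|^q\Big)^{1/q}.$$
By the leverage bound, each $\gamma(s)$ and each $\ell_i(\gamma)$ is a centered Gaussian of variance at most $4\Lambda$. Since $(N'+1)^{1/q}\le e$, Gaussian moments give $\mathbb E\|\gamma\|_*\le2e\sqrt{q\Lambda}$. By (4), $F$ has $\|\cdot\|_*$-diameter at most $4e\Lambda$.

Consider a subset of $F$ of diameter at most $\Delta\le4e\Lambda$. If $h$ is a difference of two of its members, Hölder's inequality gives
$$\|h\|_{2,c}^2\le\|h\|_{1,c}^{\frac{q-2}{q-1}}\|h\|_{q,c}^{\frac q{q-1}}\le2\Delta^{1+\frac1{q-1}}\le2e\Delta.$$
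The subset thus lies in a Euclidean ball of radius $\sqrt{2e\Delta}$. Dual Sudakov with $r=\Delta/4$ splits it into at most $\exp(C'q\Lambda/\Delta)$ parts of diameter at most $\Delta/2$.

Apply this with $\Delta=4e\Lambda,\,2e\Lambda,\dots$ as long as $\Delta>\tau$. The reciprocals of these values sum to at most $2/\tau$. ∎

**Lemma 5.** *With $N$ as in Theorem 1, the following holds with probability at least $1-\delta$. Every $f\in F$ for which $\rho_f$ vanishes on the sample satisfies $\psi^\top\rho_f<\Lambda/D$.*

**Proof.** Additional samples only help, so take $N=\lceil CD\log^2(2d\Lambda D/\delta)\rceil$. Let $j_0=\lceil\log_2(4D)\rceil$ and $\tau_j=2^{j-1}\Lambda/D$. Since $\tau_{j_0}\ge2\Lambda$,
$$\rho_f\le\tau_0+\sum_{j=0}^{j_0-1}\tau_j\mathbf 1\{\rho_f>\tau_j\}.$$
If $\psi^\top\rho_f\ge\Lambda/D=2\tau_0$, then some $j<j_0$ satisfies
$$\psi\{\rho_f>\tau_j\}\ge\pi_j:=2^{-j}/j_0.\tag{8}$$
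Let $E_j$ be the event that some $f\in F$ satisfies (8) while $\rho_f$ vanishes on the sample. We have $2^{-j}\ge1/(4D)$, so $N\pi_j\ge8$ when $C$ is large.

Draw a second independent sample of size $N$. On $E_j$, choose such an $f$ using only the first sample. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $N\pi_j/2$ points of the second sample have $\rho_f>\tau_j$.

Pair the two samples by index and condition on the unordered pairs. Apply Lemma 4 with $\tau=\tau_j/2$ to the $2Nd$ functionals $f\mapsto f(s)-\alpha(P_af)(s)$ at the sampled states. Fix one representative of each part. At each sampled state, $\rho_f$ is the positive part of a minimum of these functionals, so it varies by at most $\tau_j/2$ within a part.

In the event above, some representative $f'$ therefore has $\rho_{f'}\le\tau_j/2$ throughout the first sample, and $\rho_{f'}>\tau_j/2$ at $N\pi_j/2$ or more points of the second. For fixed $f'$, this has probability at most $2^{-N\pi_j/2}$ over the orderings of the pairs. Hence
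$$\Pr(E_j)\le2\exp\Big(-2^{-j}\Big[\frac{N\log2}{2j_0}-4C_1qD\Big]\Big),\qquad q=O(\log(d\Lambda N)).$$
For large $C$, the bracket is at least $4D\log(2j_0/\delta)$. Then $\Pr(E_j)\le\delta/j_0$, and a union bound finishes the proof. ∎

**Proof of Theorem 1.** Work on the event of Lemma 5, which does not involve the rewards. We first show that
$$f\in V,\quad f\le\alpha Mf\text{ on }X\quad\Longrightarrow\quad c^\top f^+\le\frac{1-\alpha}4\|f\|_{1,c}.\tag{9}$$
By homogeneity, assume $\|f\|_{1,c}=1$. Choose $u$ with $P_uf=Mf$. Iterating $f\le\rho_f+\alpha P_uf$ and using (4) gives
$$f\le\sum_{t<L}\alpha^tP_u^t\rho_f+\alpha^L\Lambda\mathbf 1.$$
The right side is nonnegative, so it also bounds $f^+$. Since $\rho_f$ vanishes on $X$, condition (6) and Lemma 5 give
$$c^\top f^+\le\lambda_u^\top\rho_f+\frac\Lambda K\le\frac DK\psi^\top\rho_f+\frac\Lambda K\le\frac{2\Lambda}K=\frac{1-\alpha}4.$$
This proves (9).

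Now fix any reward. Choose $J^\circ\in V$ with $\|J^*-J^\circ\|_\infty=\varepsilon$. Put $\kappa=(1+\alpha)\varepsilon/(1-\alpha)$ and $J_\pm=J^\circ\pm\kappa\mathbf 1$. From $\|TJ^\circ-J^\circ\|_\infty\le(1+\alpha)\varepsilon$ we obtain $J_+\ge TJ_+$ and $J_-\le TJ_-$. In particular, $J_+$ is feasible.

Let $J$ be any feasible point with $c^\top J\le c^\top J_+$, and put $f=J_--J$. On $X$ we have $f\le TJ_--TJ\le\alpha Mf$. Also $c^\top f\ge-2\kappa$. By (9),
$$\|f\|_{1,c}=2c^\top f^+-c^\top f\le\frac{1-\alpha}2\|f\|_{1,c}+2\kappa.$$
Thus $\|f\|_{1,c}\le4\varepsilon/(1-\alpha)$, and
$$\|J^*-J\|_{1,c}\le\varepsilon+\kappa+\|f\|_{1,c}\le\frac{6\varepsilon}{1-\alpha}.$$
The set of such $J$ is nonempty and closed, and it is bounded by (4). So an optimal solution exists, and every optimal solution satisfies (3). ∎

**Proof of Theorem 2(i).** Take $\Lambda=2k$ and let $\bar P=d^{-1}\sum_aP_a$. Entrywise, $P_u^t\le d^t\bar P^t$. Hence (6) holds for the stated sampling distribution, with $X_0=\emptyset$ and $D=K\sum_{t<L}(\alpha d)^t$.

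For $t<L$ we have $\alpha^{-t}<K$, so $(\alpha d)^t\le K^{p-1}$. Thus $D\le LK^p=O(k^p\log k)$. Apply Theorem 1 with $\delta=1/k$. ∎

### A.2 The Worst-Case Lower Bound

**Lemma 6.** *Fix $c$ and $I\subseteq S$. Suppose that each $i\in I$ has a function $f_i\in V$ and a policy $u_i$ such that:*

*(a) $f_i(s)\le\alpha(P_{u_i}f_i)(s)$ for all $s\ne i$;*

*(b) $c^\top f_i>0$;*

*(c) at most $\mu$ states $i'\in I$, including $i$, satisfy $u_i(i')=u_{i'}(i')$.*

*If $(W,c)$ is exact, then $W$ has at least $|I|/\mu$ columns.*

**Proof.** Say that a column $w$ *guards* $i$ if
$$w(i,u_i(i))>\sum_s\sum_{a\ne u_i(s)}w(s,a).$$
Among the states guarded by $w$, let $i$ minimize $w(i,u_i(i))$. If a guarded $i'$ had $u_{i'}(i')\ne u_i(i')$, the display would give $w(i,u_i(i))>w(i',u_{i'}(i'))$, contradicting minimality. By (c), each column therefore guards at most $\mu$ states.

If $W$ has fewer than $|I|/\mu$ columns, some $i$ is unguarded. Set $g_a(s)=0$ for $a=u_i(s)$, and $g_a(s)=-1$ otherwise. Then $J^*=0\in V$.

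Consider $J=-f_i/(4\|f_i\|_\infty)$. The slack $J(s)-g_a(s)-\alpha(P_aJ)(s)$ is at least $1/2$ when $a\ne u_i(s)$. By (a), it is nonnegative when $a=u_i(s)$ and $s\ne i$. At $(i,u_i(i))$ it is at least $-1/2$. Since no column guards $i$, the function $J$ satisfies (2). But $c^\top J<0=c^\top J^*$, so the pair is not exact. ∎

The whole segment from $0$ to $J$ is feasible here. Adding a bounding set with the origin in its interior therefore does not affect our lower bounds.

**Proof of Theorem 2(ii).** If $\alpha d\le1$, take any deterministic kernel and any $V$ of dimension $k$. With fewer than $k$ constraints and $g=0$, the feasible set contains a line through $J^*=0$. So $J^*$ is not the unique optimum. From now on assume $\alpha d>1$.

*The kernel.* States are words $v$ over $A$ of length $|v|\le H$. At a word shorter than $H$, action $a$ appends $a$. At a word of length $H$, called a leaf, every action returns to the empty word $\emptyset$.

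Put $\eta=\alpha^{H+1}$, and let $b$ be the least integer with $d^b\ge2H/\eta$. Since $\alpha d>1$, we have $1\le b\le H$ for large $H$. A *block* consists of all states that begin with a given word of length $b$.

*The features.* Take $\mathbf 1$, the indicator of each word shorter than $b$, and for every block $E$ the functions
$$\alpha^{-|v|}\mathbf 1_E(v),\qquad\alpha^{-|v|}\mathbf 1_E(v)\,\mathbf 1\{|v|\ge j,\ v_j\ne a\}\quad(b<j\le H,\ a\in A).$$
Their number is at most
$$d^b+d^b(1+d(H-1))\le dH\,d^b\le2d^2H^2\alpha^{-H-1}.\tag{10}$$

*The functions.* For a leaf $i$, put $\theta_i(v)=0$ if $v_j\ne i_j$ for some $j\le\min(b,|v|)$. Otherwise put
$$\theta_i(v)=1-|\{j\le|v|:v_j\ne i_j\}|.$$
The function
$$f_i(v)=\alpha^{H-|v|}(\eta+\theta_i(v))$$
lies in the span of the features. Let $u_i(v)=i_{|v|+1}$ for $|v|<H$. Let $u_i(i)=2$, and let $u_i=1$ at all other leaves. Condition (c) of Lemma 6 holds with $\mu=1$ for any set of leaves.

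Appending $i_{|v|+1}$ does not change $\theta_i$, so (a) holds with equality when $|v|<H$. At a leaf $v\ne i$ we have $\theta_i(v)\le0$, so
$$f_i(v)\le\eta\le\alpha\cdot\alpha^H(\eta+1)=\alpha f_i(\emptyset).$$
This proves (a).

*The weights.* Given any $c$, let $\omega$ be the distribution proportional to $c(v)\alpha^{H-|v|}$. At least half of the blocks have $\omega$-mass at most $2d^{-b}$. Let $I$ be the set of their leaves, so that $|I|\ge d^H/2$.

The function $\theta_i$ is nonnegative outside the block of $i$, and at least $1-H$ inside it. For $i\in I$, it follows that
$$\sum_v\omega(v)(\eta+\theta_i(v))\ge\eta-2(H-1)d^{-b}>0.$$
This proves (b), so every exact pair has at least $d^H/2$ constraints.

Finally, choose the largest $H$ for which the right side of (10) is at most $k$. Then $\alpha^{-H}=\Omega(k/\log^2k)$, and $d^H=(\alpha^{-H})^p$. ∎

### A.3 Deterministic Kernels

**Lemma 7.** *If $P$ is deterministic and $x\ge1$, then $G(x/\alpha)\le(d+2/\alpha)G(x)$.*

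**Proof.** Take a family of balls of cost at most $x/\alpha$. Balls of radius zero show that $G(x)\ge\min(n,\lfloor x\rfloor)$. The number of distinct centers in the family is therefore at most $\min(n,x/\alpha)\le(2/\alpha)G(x)$.

For each action $a$, move the center of every ball of positive radius by $a$, and reduce its radius by one. This gives $d$ families, each of cost at most $x$. Together with the original centers, they cover the original union. ∎

Since $G$ is nondecreasing and $G(1)=1$, the lemma gives $G(x)\le x^{O(1)}$ for $x\ge2$. It also shows that changing $x$ by a polylogarithmic factor changes $G(x)$ by at most a polylogarithmic factor.

**Proof of Theorem 3, upper bound.** Use the weights (5), $\Lambda=2k$, and $\nu$ from (7). For each $t<L$, draw $\lceil K\alpha^t\rceil\le2K\alpha^t$ independent centers from $c$, and take their balls of radius $t$. The total cost is at most $2KL$. A state $s$ is covered with probability at least $1-e^{-K\nu(s)}\ge\frac12\min(1,K\nu(s))$. Therefore
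$$\sum_s\min(1,K\nu(s))\le D:=2G(2KL).$$
Let $X_0=\{s:K\nu(s)\ge1\}$. Then $|X_0|\le D$, and some distribution $\psi$ satisfies $D\psi\ge K\nu$ outside $X_0$. Theorem 1 gives a sound RLP with $O(D\log^2(kD))$ constraints. Since $KL=O(k\log k)$, Lemma 7 completes the proof. ∎

**Proof of Theorem 3, lower bound.** Fix a large $x$. We construct $O(x\log^4x)$ features and weights $\bar c$ that require $\Omega(G(x)/\log x)$ constraints. Taking $x$ to be a small constant times $k/\log^4k$ and applying Lemma 7 then gives the result.

*Step 1: one function per target.* Choose balls $B(s_j,t_j)$ of total cost at most $x$ whose union $U$ has size $G(x)$. Their radii are at most $H=\lfloor\log x/\log(1/\alpha)\rfloor$. Choose a distribution $\bar c$ with $\bar c(s_j)\ge\alpha^{-t_j}/x$ for all $j$.

For each $i\in U$, fix a ball $B(s_j,t_j)$ containing $i$ and a shortest path $y_0=s_j,\dots,y_l=i$. The states of this path are distinct and form a set $Y_i\subseteq U$, and $l\le t_j$. Put $\sigma=(1-\alpha)/(2x)$, and define $h_i$ by
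$$h_i(s)=\begin{cases}1+\alpha(P_1h_i)(s),&s=i,\\ \max\{\alpha(P_1h_i)(s),\ \alpha h_i(y_{t+1})-\sigma\},&s=y_t,\ t<l,\\ \alpha(P_1h_i)(s),&s\notin Y_i.\end{cases}$$
The right side is a max-norm contraction that preserves $[0,1/(1-\alpha)]^S$. So $h_i$ exists and lies in that set.

Following the path gives $h_i(s_j)\ge\alpha^l-\sigma/(1-\alpha)\ge\alpha^{t_j}/2$, because $\alpha^{t_j}\ge1/x$. Hence
$$\bar c^\top h_i\ge\frac1{2x}.\tag{11}$$
The vector $\xi_i=h_i-\alpha P_1h_i$ is nonnegative and supported on $Y_i$. Its entries sum to at most $Q=(H+1)/(1-\alpha)$.

*Step 2: compression.* Let $R=\lceil C'x\log^3x\rceil$ for a large constant $C'$, and let $\bar\xi=|U|^{-1}\sum_i\xi_i$. At most $R$ states $y$ have $\bar\xi(y)>Q/R$. Give each of these its own bucket. Assign the other states of $U$ independently and uniformly to $R$ further buckets.

Give the states of $U$ distinct binary labels of length $\beta=O(\log x)$, which is possible by Lemma 7. For $y\in U$, put
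$$r_y(s)=\begin{cases}1-\operatorname{dist}(s,y),&s\text{ is in the bucket of }y,\\0,&\text{otherwise,}\end{cases}$$
where dist is the Hamming distance between labels. On its bucket, $r_y$ is an affine function of the label of $s$. Thus
$$V=\operatorname{span}\big(\{\mathbf 1\}\cup\{(I-\alpha P_1)^{-1}r_y:y\in U\}\big)$$
has dimension at most $1+2R(\beta+1)=O(x\log^4x)$.

Let $e_y$ be the indicator of $y$, and put $v_y=e_y-r_y$. Then $0\le v_y\le\beta$, and $v_y$ vanishes at $y$ and outside the bucket of $y$. Define
$$z_i=(I-\alpha P_1)^{-1}\sum_y\xi_i(y)v_y\ge0,\qquad f_i=h_i-z_i=(I-\alpha P_1)^{-1}\sum_y\xi_i(y)r_y\in V.$$

*Step 3: choosing the buckets.* Put $\zeta=Q\beta/((1-\alpha)R)$ and $\theta=2+\log(4R)$. For large $C'$,
$$\frac{(H+1)\zeta}\sigma\le\frac1{16},\qquad\theta\zeta\le\frac1{32x}.$$

Since $\mathbb Ev_y(s)\le\beta/R$, we have $\mathbb Ez_i(s)\le\zeta$ for all $i$ and $s$. Call $i$ *bad* if $z_i>\sigma$ somewhere on $Y_i$. By Markov's inequality, each $i$ is bad with probability at most $1/16$. So with probability at least $3/4$, at most $|U|/4$ states are bad.

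For a random bucket, let $Z$ be $R/Q$ times its $\bar\xi$-mass. This is a sum of independent variables in $[0,1]$ with $\mathbb EZ\le1$. Hence $\mathbb Ee^Z\le e^{e-1}$ and $\Pr(Z>\theta)\le1/(4R)$. With probability at least $3/4$, every random bucket therefore has mass at most $\theta Q/R$. In that case $\sum_y\bar\xi(y)v_y\le\beta\theta Q/R$ everywhere, and so
$$\frac1{|U|}\sum_iz_i(s)\le\theta\zeta\le\frac1{32x}\quad\text{for every }s\in S.\tag{12}$$
Fix an assignment with both properties. This fixes the features before $W$ and $c$ are chosen.

*Step 4: applying Lemma 6.* Let $c\ge\bar c/2$ be any distribution. By (12), at most $|U|/4$ states $i$ have $c^\top z_i>1/(8x)$. Discard these and the bad states. At least $|U|/2$ states remain, and we apply Lemma 6 to them. By (11), each satisfies $c^\top f_i\ge1/(8x)$, which is (b).

Define $u_i(i)=2$. At a path state $y_t$ with $t<l$ and $\xi_i(y_t)>0$, let $u_i$ move to $y_{t+1}$. Elsewhere let $u_i=1$. If $u_i(i')=u_{i'}(i')=2$, then $i'\in Y_i$. So (c) holds with $\mu=H+1$.

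To check (a), let $s\ne i$. If $\xi_i(s)=0$, then $u_i(s)=1$ and
$$f_i(s)-\alpha(P_1f_i)(s)=-\sum_y\xi_i(y)v_y(s)\le0.$$
Otherwise $s=y_t$ for some $t<l$, and the second term attains the maximum defining $h_i(y_t)$. Since $i$ is not bad,
$$f_i(y_t)\le h_i(y_t)=\alpha h_i(y_{t+1})-\sigma\le\alpha f_i(y_{t+1}).$$
Lemma 6 now shows that every exact pair with $c\ge\bar c/2$ has at least $G(x)/(2(H+1))$ constraints. ∎
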